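# The Least Partial Reset That Destabilizes All Cluster States in Large Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons that keep a fraction $c$ of their supra-threshold input after a spike cease to fire in stable clusters once $c$ is large enough. We determine how small this critical fraction can be for $N\to\infty$ identical, globally coupled neurons with a fixed convex rise function $U$ and fixed total coupling $\varepsilon<1$. With $\Gamma=U'(1)/U'(0)$, the logarithmic rise function solved by Kirst, Geisel and Timme requires $c=\Gamma^{-(1-\varepsilon)}$. We prove that no convex rise function gets below $1/[\varepsilon+(1-\varepsilon)\Gamma]$, and that conductance-based integrate-and-fire neurons come arbitrarily close to this bound. The proof gives the exact limiting position of the last bifurcation whenever the velocity of the potential is an increasing, log-convex function of the potential. For conductance-based neurons near the logarithmic case we also show that, beyond this point, all orbits with distinct initial potentials become asynchronous.

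---

Whether neurons fire together or apart depends on what each of them does with input that arrives while it spikes. In the model of Mirollo and Strogatz [1] this input is discarded, so neurons pushed over threshold together become identical. Kirst, Geisel and Timme [2] let a neuron keep a fraction $c$ of it. For convex rise functions they found that this partial reset removes the synchronous clusters one size after another as $c$ grows.

They computed all bifurcation points for the rise function $U_b(\phi)=b^{-1}\ln[1+(e^b-1)\phi]$, $b<0$, and observed that the last one tends to zero as $b\to-\infty$. This requires a diverging slope ratio $\Gamma=U'(1)/U'(0)=e^{-b}$: at total coupling $\varepsilon$, their last bifurcation point tends to $\Gamma^{-(1-\varepsilon)}$ in large networks. Kirst and Timme [3] treated wider classes of rise functions, including conductance-based neurons, and obtained upper and lower bounds for cluster stability. The difficulty beyond $U_b$ is that the stability of one cluster depends on the firing times of all the others.

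In this Letter we ask how far the bifurcation points can be lowered at given $\Gamma$ and $\varepsilon$, with the convex rise function held fixed as the network grows. The factor $\Gamma^{1-\varepsilon}$ is a weighted geometric mean of $1$ and $\Gamma$. We show that it can be improved to any value below the arithmetic mean $\varepsilon+(1-\varepsilon)\Gamma$, and no further. Among neurons with log-convex velocity, $U_b$ turns out to need the *most* residual charge.

We use the model of [2]. Between spikes the potentials $u_i\in[0,1)$ of $N$ neurons obey $\dot u_i=f(u_i)$, where $f=U'\circ U^{-1}$. By a convex rise function we mean one with $f\in C^2[0,1]$, $f>0$ and $f'>0$. Then $\Gamma=f(1)/f(0)$. The unit of time is irrelevant, and we write $T_0=\int_0^1du/f$ for the free period.

A neuron that reaches $1$ fires and raises all other potentials by $\tilde\varepsilon=\varepsilon/(N-1)$, where $0<\varepsilon<1$. Neurons lifted to threshold fire at the same instant. When this avalanche ends, each participant with potential $1+\zeta$ is reset to $c\zeta$, where $c\in[0,1]$.

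A *cluster state* is a periodic orbit in which each neuron fires once per period and some avalanche contains at least two neurons. Its avalanches are its clusters; their members need not have equal potentials. It is *stable* if all nearby orbits fire the same clusters in the same cyclic order forever. Define

$$c_N(a)=\sup\{c:\text{ some stable cluster state has a cluster of size}\ge a\}.$$

Thus $c_N(2)$ is the last bifurcation point. Let $I>0$ be the mean-field current of the asynchronous state [4], and define $c_\infty$ from it:

$$\int_0^1\frac{I\,du}{f(u)+I}=\varepsilon,\qquad c_\infty=\frac{f(0)+I}{f(1)+I}.\tag{1}$$

The integral increases from $0$ to $1$ with $I$, so $I$ is unique. Constants $C$, $a_0$ and those in $O(\cdot)$ depend only on $f$ and $\varepsilon$. We prove four statements.

**(I)** *Let the rise function be convex. If $a\ge a_0$ and $c\le c_\infty-Ca/N$, there is an asymptotically stable cluster state whose clusters all have between $a$ and $2a$ neurons. If $a\ge2$ and $c\ge c_\infty+Ca/N$, no cluster state with all sizes at most $a$ is stable. Moreover,*

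$$\liminf_{N\to\infty}c_N(2)\ \ge\ c_\infty\ >\ \frac1{\varepsilon+(1-\varepsilon)\Gamma}.\tag{2}$$

**(II)** *If in addition $\ln f$ is convex, then*

$$c_N(2)=c_\infty+O(1/N),\qquad c_\infty\le\Gamma^{-(1-\varepsilon)},\tag{3}$$

*with equality in the second relation only for $U_b$.*

Our examples are

$$f_k(u)=A+Be^{ku},\qquad B=\frac{\Gamma-1}{e^k-1},\quad A=1-B.\tag{4}$$

They have $f_k(0)=1$ and $f_k(1)=\Gamma$, and $k=\ln\Gamma$ gives $U_b$. For $k>\ln\Gamma$ we have $A>0$, so $f_k$ is log-convex. It then describes a conductance-based neuron $\dot V=E_{\rm eq}-V$ with threshold $1$, in which a pulse moves $V$ a fixed fraction of the way to $E_{\rm syn}$. The correspondence is $u=-k^{-1}\ln(1-V/E_{\rm syn})$, with $E_{\rm syn}=(1-e^{-k})^{-1}$ and $E_{\rm eq}=E_{\rm syn}/A$. The partial reset acts on $u$.

**(III)** *Every convex rise function has $c_N(a)\ge1/\Gamma$ for $2\le a\le N$. The family (4) approaches this bound and (2) simultaneously: for every $\alpha\in(0,1]$,*

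$$\lim_{k\to\infty}\lim_{N\to\infty}c_N(2)=\frac1{\varepsilon+(1-\varepsilon)\Gamma},\qquad
\lim_{k\to\infty}\limsup_{N\to\infty}c_N(\lceil\alpha N\rceil)=\frac1\Gamma.\tag{5}$$

**(IV)** *There is $\eta=\eta(\Gamma,\varepsilon)>0$ such that, for $f=f_k$ with $\ln\Gamma<k\le\ln\Gamma+\eta$ and $c\ge c_\infty+C/N$, every orbit with pairwise distinct initial potentials converges to the asynchronous state.*

For the values $\Gamma=e^3$ and $\varepsilon=0.8575$ simulated in [2], the large-$N$ threshold of $U_b$ is $0.652$, whereas the optimum is $0.269$.

How can one control the exponentially many cluster patterns without knowing their firing times? We show that small clusters necessarily produce an almost steady current. When large clusters are present, we locate an unstable one from the extremes of the accumulated input.

We begin by separating the timing of the clusters from their internal structure, as in [3]. For comparison arguments, extend $f$ to $[0,\infty)$ as a $C^2$ function with $f'>0$ and with $f',f''$ bounded.

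Consider an orbit that cyclically fires fixed clusters of sizes $a_1,\dots,a_m$ at times $t_1<t_2<\cdots$, with sizes indexed modulo $m$. Cluster $j$ sends the pulse $q_j=a_j\tilde\varepsilon$. Its *leader*, the member of highest potential, is reset to $r_j=c(a_j-1)\tilde\varepsilon$. Let $\Phi_j(v)$ be the potential just before pulse $j+m$ of a neuron that has potential $v$ just after pulse $j$, ignoring the threshold. A member that lags behind the leader by $x$ at one firing lags by $h_j(x)$ at the next, where

$$\Phi_j(r_j)=1,\qquad h_j(x)=1-\Phi_j(r_j-cx),\qquad \Phi_j'(v)=\exp\!\int f'(u)\,dt.\tag{6}$$

The last expression is the product of the ratios $f(u_{\rm after})/f(u_{\rm before})$ over the stretches of free evolution. It lies in $[1,\Gamma]$ for trajectories within $[0,1]$.

Delaying by $dt$ a pulse $q$ that arrives at potential $u$ lowers the potential by $[f(u+q)-f(u)]\,dt>0$. Delaying the start lowers it by $f(v)\,dt$. Hence *earlier pulses or an earlier start give a strictly higher final potential*.

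If $v^*$ is the leader's potential after its last input, then

$$t_{j+m}=F_j(t_j,\dots,t_{j+m-1}):=t_{j+m-1}+\int_{v^*}^1\frac{du}{f(u)}.\tag{7}$$

This defines $F_j$ for all ordered times, also when $v^*>1$. Its partial derivatives are positive, and they sum to $1$ by translation invariance. For fixed sizes and gaps at most $T_0$, they are at least some $\omega>0$.

By the mean value theorem, the difference $d_j$ of two ordered solutions of (7) is a weighted average of its $m$ preceding values, with weights at least $\omega$. Such averaging of timing errors is familiar from [5]. If $m$ consecutive values have range $[L,M]$, the next $m$ lie in $[L,M-\omega^2(M-L)]$. So $d_j$ stays in its initial range and converges geometrically.

Comparing a solution with its own shift by $m$, we find that it converges to a *schedule*: a sequence with $t_j\le t_{j+1}$, $t_{j+m}=t_j+T$ and $\Phi_j(r_j)=1$ for all $j\in\mathbb Z$. Simultaneous pulses are applied in the order of their indices. Two criteria follow.

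**(S)** A schedule with positive gaps and all $h_j'(0)<1$ gives an asymptotically stable orbit of exactly synchronized clusters. Indeed, positive gaps ensure that no cluster triggers another. After a small perturbation the timing errors stay small and tend to a common shift, while the lags stay below $\tilde\varepsilon$ and decay.

**(U)** Call cluster $j$ *expanding* if $a_j\ge2$ and $h_j(x)\ge\lambda x$ on $[0,\tilde\varepsilon]$ for some $\lambda>1$. If $c>0$ and every schedule with the given sizes has an expanding cluster, then no cluster state with these sizes is stable. Otherwise an orbit with distinct potentials would keep these clusters forever. Its lag maps converge in $C^1$ to those of a schedule. The positive lag of the second member of an expanding cluster then grows beyond $\tilde\varepsilon$, and the leader fires alone.

Next we derive two identities. Let $Q$ be the accumulated input, and regard each pulse as a path segment along which $Q$ increases at fixed $t$. For a trial current $J>0$ put $y=Jt-Q$, so that $du=(f+J)\,dt-dy$. Along a trajectory of duration $T$ from $v$ to $\Phi_j(v)$, set

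$$G(u)=\int_0^u\frac{du'}{f(u')+J},\quad \psi=\frac1{f(u)+J},\quad Y=\exp\int_t^{\rm end}f'(u)\,dt',\quad w=f'(u)Y.$$

Then $dG=dt-\psi\,dy$ and $d[(f+J)Y]=-w\,dy$. Integration gives

$$G(\Phi_j(v))-G(v)=T-\int\psi\,dy,\tag{8}$$

$$[f(v)+J]\,\Phi_j'(v)=f(\Phi_j(v))+J+\int w\,dy.\tag{9}$$

We apply these to *relaxed schedules*, in which we require only $\Phi_j(r_j)\ge1$, with equality whenever $t_j>t_{j-1}$. With $q=\max_jq_j$, we claim that every relaxed schedule satisfies

$$\frac{N\tilde\varepsilon}T=I+O(q),\qquad \Phi_j'(v)=\frac1{c_\infty}+O(q)\quad(0\le v\le2q).\tag{10}$$

The reset and the pulses supply at most $\varepsilon$ to a leader, so $T\ge(1-\varepsilon)/f(1)$. Some gap is therefore positive, and the corresponding equality gives $T\le T_0$. Choose $J=N\tilde\varepsilon/T$, which makes $y$ periodic. Now $J$ is bounded above and away from zero, and all potentials concerned are bounded. Hence $-d\psi\ge\kappa\,dt$ for a constant $\kappa>0$.

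The maximum of $y$ is attained just before a pulse $j$ that ends a positive gap. The trajectory of that leader runs from $y=y_{\max}-q_j$ to $y_{\max}$ and ends at $u=1$. Integrating (8) by parts gives

$$G(1)\ge T+\kappa\int(y_{\max}-y)\,dt-O(q).$$

The minimum is attained just after a pulse $i$. The trajectory of that leader runs from $y_{\min}$ to $y_{\min}+q_i$ and ends at $u\ge1$. In the same way,

$$G(1)\le T-\kappa\int(y-y_{\min})\,dt+O(q).$$

Both integrals cover a full period. It follows that $y_{\max}-y_{\min}=O(q)$ and $G(1)=T+O(q)$. Thus $JG(1)=\varepsilon+O(q)$, and (1) gives $J=I+O(q)$.

Along any trajectory in (10), $\psi$ and $w$ are uniformly bounded and have uniformly bounded variation. The integrals in (8) and (9) are therefore $O(q)$. Equation (8) gives $\Phi_j(v)=1+O(q)$, and (9) completes the proof of (10).

We can now prove (I). Divide the neurons into $m=\lfloor N/a\rfloor$ clusters whose sizes differ by at most one. The sizes lie in $[a,2a]$, so $q=O(a/N)$. For large $C$ the assumption $0\le c\le c_\infty-Ca/N$ makes $q$ as small as we wish, and $m\ge2$.

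Modify (7) to $t_{j+m}=\max\{F_j,t_{j+m-1}\}$. Then $m$ steps map the cube $[0,T_0]^{m-1}$ of gap vectors continuously into itself. By Brouwer's theorem there is a fixed point, and it defines a relaxed schedule.

Suppose one of its gaps vanishes. Choose $j$ with $t_{j-1}<t_j=t_{j+1}$. Then

$$\Phi_{j+1}(r_j+q_{j+1})=\Phi_j(r_j)+q_j=1+q_j,\qquad \Phi_{j+1}(r_{j+1})\ge1.$$

The two arguments of $\Phi_{j+1}$ differ by $[ca_j+(1-c)a_{j+1}]\tilde\varepsilon\ge(a_j-1)\tilde\varepsilon$. So $\Phi_{j+1}'\le a/(a-1)$ somewhere in $[0,2q]$. Since $1/c_\infty>1$, this contradicts (10) once $a_0$ and $C$ are large.

All gaps are thus positive and we have a true schedule. By (10), $h_j'(0)=c/c_\infty+O(a/N)<1$, and (S) applies.

Conversely, suppose all sizes are at most $a$ and $c\ge c_\infty+Ca/N$. Then (10) makes every cluster of two or more neurons expanding, and (U) applies.

Finally, (1) implies $\varepsilon<I/[f(0)+I]$, that is, $I>\varepsilon f(0)/(1-\varepsilon)$. The ratio defining $c_\infty$ increases with $I$, which gives (2).

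We turn to (II), where clusters of every size must be excluded. Let $\sigma$ be the spike spacing of the asynchronous state. It is determined by the condition that a neuron starting from $0$, with pulses $\tilde\varepsilon$ at times $\sigma,\dots,(N-1)\sigma$, reaches $1$ at time $N\sigma$. The final potential increases continuously and without bound from $\varepsilon$ as the spacing grows, so $\sigma$ exists and is unique. By (10), $\tilde\varepsilon/\sigma=I+O(1/N)$.

Take any schedule with some $a_i\ge2$, and regard each pulse $q_j$ as $a_j$ simultaneous unit pulses. We select a cluster by the extremal argument of the cycle lemma [6].

*Suppose first that $T\le N\sigma$.* Take $J=N\tilde\varepsilon/T$, and let the minimum of $y$ occur just after pulse $j$. The $n$th subsequent unit pulse then arrives no earlier than $t_j+nT/N$.

Start a neuron at $0$ just after pulse $j$. Give it the next $N-a_j$ unit pulses, and then $a_j-1$ more at time $t_j+T$. None of these $N-1$ pulses is earlier than in the equally spaced train with spacing $T/N\le\sigma$. At least one is strictly later, because either one arrives at the end or two arrive together. Therefore

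$$\Phi_j(0)+(a_j-1)\tilde\varepsilon<1.$$

This excludes $a_j=1$, for which $\Phi_j(0)=1$. It also says that $h_j(x)>x$ at $x=(a_j-1)\tilde\varepsilon$. Since $f$ is convex on $[0,1]$, (6) shows that $\Phi_j$ is convex on $[0,r_j]$. Thus $h_j$ is concave with $h_j(0)=0$, and cluster $j$ is expanding.

*Suppose now that $T>N\sigma$.* Take $J=\tilde\varepsilon/\sigma$. Then $y$ gains a positive amount in each period, so just before some pulse $j+m$ it is at least as large as at all earlier points. The $n$th most recent unit pulse arrived no later than $t_{j+m}-n\sigma$.

If $a_j=1$, this neuron would have started earlier than in the asynchronous state and received no pulse later. That would give $\Phi_j(0)>1$. Hence $a_j\ge2$.

For $0\le v\le r_j$ the trajectory stays in $[0,1]$, and log-convexity gives

$$dw=Y\left[(ff''-f'^2)\,dt+f''\,dQ\right]\ge0.$$

Since $y\le y_{\rm end}$ and $y_{\rm end}-y_{\rm start}\ge q_j$, we obtain

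$$\int w\,dy=w_{\rm start}(y_{\rm end}-y_{\rm start})+\int(y_{\rm end}-y)\,dw\ \ge\ q_jf'(v)\Phi_j'(v).$$

Convexity and $v\le q_j$ give $f(v)-q_jf'(v)\le f(0)$. Inserting both inequalities into (9) yields

$$\Phi_j'(v)\ge\frac{f(\Phi_j(v))+J}{f(0)+J}.\tag{11}$$

For $x\le\tilde\varepsilon$ we have $h_j(x)\le\Gamma\tilde\varepsilon$. So (11) gives $h_j'(x)\ge c/c_\infty-O(1/N)$, uniformly over all patterns. For $c\ge c_\infty+C/N$ cluster $j$ is again expanding. Together with (U) and (I), this proves the first part of (3).

For the second part, $f'/f$ is nondecreasing and $f/(f+I)$ is strictly increasing. Chebyshev's integral inequality gives

$$\ln\frac1{c_\infty}=\int_0^1\frac{f'}f\,\frac f{f+I}\,du\ \ge\ \int_0^1\frac{f'}f\,du\int_0^1\frac f{f+I}\,du=(1-\varepsilon)\ln\Gamma.$$

Equality holds exactly when $f'/f$ is constant, which is the case $U_b$.

We now prove (III). The synchronous state has $m=1$ and

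$$h'(0)=c\,f(1)/f(c\varepsilon)\le c\,\Gamma.\tag{12}$$

By (S) it is stable for $c<1/\Gamma$, so $c_N(a)\ge1/\Gamma$.

As $k\to\infty$, $f_k\to1$ boundedly on $[0,1)$. Hence $I\to\varepsilon/(1-\varepsilon)$, and (II) gives the first limit in (5).

For the second limit fix $c_1>1/\Gamma$ and $c_2\in(\Gamma^{-(1-\varepsilon)},1)$. By (II), no cluster state is stable for $c\ge c_2$ and large $N$. Let $c_1\le c\le c_2$, and take a schedule with a cluster of size at least $\alpha N$. Since $f_k'=k(f_k-A)$, and $\int f_k\,dt$ is the distance covered by free evolution,

$$\ln\Phi_j'(r_j)=k\left[1-\varepsilon+(1-c)(a_j-1)\tilde\varepsilon-AT\right].\tag{13}$$

The left side lies in $[0,\ln\Gamma]$ for every $j$. Thus any two pulses differ by at most $\ln\Gamma/[k(1-c_2)]$, which is below $\alpha\varepsilon/2$ for large $k$. All $q_j$ are then at least $\alpha\varepsilon/2$. It follows that $m\le4/\alpha$, and that all $a_j\ge2$ for large $N$.

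Some gap therefore has length at least $d=\alpha(1-\varepsilon)/(4\Gamma)$. Since $f_k\ge1$, the members of the cluster that ends this gap enter it at potential at most $1-d$. By (6), for this cluster

$$h_j'(x)\ge c_1\,\frac{f_k(1-\Gamma\tilde\varepsilon)}{f_k(1-d)}\qquad(0\le x\le\tilde\varepsilon).$$

The right side tends to $c_1\Gamma>1$ as $N\to\infty$ and then $k\to\infty$. Criterion (U) completes the proof of (III).

It remains to prove (IV), for which avalanches must be allowed to split and merge. Take $\eta\le1$ so small that $A\le(1-\varepsilon)/2$. All constants, including those in (10), can then be chosen uniformly in $k$. Note that $T_0\le1$.

An avalanche of size $a$ consists of the $a$ highest neurons. It resets them, in the same strict order, below $a\tilde\varepsilon$ and hence below all others. Number the individual spikes by time $t_n$, and within an avalanche by decreasing potential. Then spikes $n$ and $n+N$ belong to the same neuron.

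Let $\ell_n$ be the number of spikes after $n$ in its avalanche. Let $1+s_n\ge1$ be the potential of its neuron after the pulses preceding $n$. Leaders have $s_n=0$, and every reset value is $c(s_n+\ell_n\tilde\varepsilon)$. Let $a$ be the largest avalanche size that occurs infinitely often, put $q=a\tilde\varepsilon$, and discard a transient containing all larger avalanches.

We first show that for large $n$

$$t_{n+N}-t_n=N\sigma+O(q).\tag{14}$$

Compare the neuron with one that starts from $0$ at $t_n$ and receives pulses $n+1,\dots,n+N-1$ in full. Their potentials differ by $O(q)$, and $s_{n+N}\le q$. Hence $t_{n+N}=F(t_n,\dots,t_{n+N-1})+O(q)$, where $F$ is (7) with all sizes equal to one. For $d_n=t_n-n\sigma$ this gives

$$d_{n+N}=\sum_{i=0}^{N-1}\omega_{ni}\,d_{n+i}+O(q),\qquad\sum_i\omega_{ni}=1.$$

By the formulas for delaying the start or a pulse, $\omega_{n0}\ge\omega$ and $\omega/N\le\omega_{ni}\le C/N$ for $i\ge1$. Here $\omega>0$ is independent of $N$.

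Let a block of $N$ consecutive values have range $[L,M]$ and mean $\bar d$, and ignore the errors for the moment. In the next block, each value of $M-d$ is at least $\omega$ times the value one block earlier. Every window used to compute that block thus has sum at least $\omega N(M-\bar d)$, so each new $M-d$ is at least $\omega^2(M-\bar d)$. The same argument applies to $d-L$. The range therefore shrinks by a factor $1-\omega^2$ per block.

Within a block the accumulated errors obey $|e_i|\le Cq+(C/N)\sum_{l<i}|e_l|$, so they are $O(q)$. The range is eventually $O(q)$, which proves (14).

Put $K_n=\exp\big(k[1-\varepsilon-A(t_{n+N}-t_n)]\big)$. Applying (10) and (13) to the asynchronous state, and using (14), we obtain

$$K_n\ge\Gamma^{(1-\varepsilon)/2}>1,\qquad \ln K\ge\ln\frac1{c_\infty}-CAq-\frac CN,\tag{15}$$

where $K=\liminf K_n$.

Suppose spike $n+N$ leads an avalanche containing spike $p+N$, where $p=n+i>n$. Let $x\le i\tilde\varepsilon$ be the lag between the two neurons. Just after the avalanche of spike $p$, the trailing neuron has potential $c(s_p+\ell_p\tilde\varepsilon)$. The leading one has potential at least $c(s_n+\ell_n\tilde\varepsilon)+(i+\ell_p-\ell_n)\tilde\varepsilon$. Both then receive $N-1-i-\ell_p$ pulses.

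The variable $z=e^{-ku}$ obeys $\dot z=-k(Az+B)$, and each pulse divides it by $\rho=e^{k\tilde\varepsilon}$. Following the difference of the two values of $z$ gives

$$e^{kx}-1\ge K_p\left(\rho^{\,i+(1-c)\ell_p}e^{-kcs_p}-\rho^{(1-c)\ell_n}e^{-kcs_n}\right).\tag{16}$$

Assume $a\ge2$. We claim that, for a constant $\gamma>0$,

$$c\,K\,e^{\gamma(1-c)(a-2)\tilde\varepsilon}\le1.\tag{17}$$

Consider an avalanche of size $a$ led by spike $n+N$. If none of the spikes $n+1,\dots,n+a-1$ is a leader, maximality of $a$ shows that it repeats an avalanche of the previous round.

Otherwise let $p=n+i$ be the last such leader. Then $s_p=0$, $\ell_n<i$ and $a\le i+\ell_p+1$. Now (16) gives

$$1-\rho^{-i}\ge K_p\left(\rho^{(1-c)\ell_p}-1\right)+K_p\left(1-\rho^{-ci}\right).$$

As $K_p>1$, this forces $c<1$ and

$$k\tilde\varepsilon(1-c)\ell_p\le\rho^{-ci}-\rho^{-i}\le k\tilde\varepsilon(1-c)\,i.$$

Thus $\ell_p\le i$ and $i\ge(a-1)/2$. The function $\ln[(1-e^{-\xi})/\xi]$ has negative derivative, bounded away from zero for $0\le\xi\le k$. So $(1-\rho^{-ci})/(1-\rho^{-i})\ge c\,e^{2\gamma(1-c)i\tilde\varepsilon}$ for some $\gamma\in(0,\ln\Gamma]$. If this case occurs infinitely often, (17) follows.

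If it occurs only finitely often, one avalanche of size $a$ repeats forever. Apply (16) to its first two members, with $i=1$, $s_n=0$ and $s_p=\tilde\varepsilon-x_{\rm old}$. This gives

$$e^{kx}-1\ge K_p\,\rho^{(1-c)(a-1)}\left(e^{kcx_{\rm old}}-1\right)\ge cK_p\,\rho^{(1-c)(a-2)}\left(e^{kx_{\rm old}}-1\right).$$

The lag stays in $(0,\tilde\varepsilon]$, so (17) holds in this case too.

By (15) and (17), $c\le\Gamma^{-(1-\varepsilon)/2}$ and

$$\ln(c/c_\infty)+[\gamma(1-c)-CA]\,q\le O(1/N).$$

Since $A\to0$ as $k\to\ln\Gamma$, the bracket is positive for small $\eta$. Hence $a\ge2$ requires $c\le c_\infty+O(1/N)$. For larger $c$ all neurons eventually fire singly, and the averaging argument after (7) gives convergence to the asynchronous state. This proves (IV).

The mechanism behind the bound is visible in (9). Under a steady current, a small difference of potentials is stretched in proportion to the total velocity $f+I$, and the reset then multiplies it by $c$. The velocities at threshold and reset are also known to govern short-wavelength perturbations of the asynchronous state [7]. The network's own current dilutes their ratio, and it cannot be made smaller than $\varepsilon f(0)/(1-\varepsilon)$. The neurons (4) approach this minimum by remaining slow until just below threshold.

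The hypothesis of (II) cannot be dropped. For $k<0$, (4) still defines a convex rise function. As $k\to-\infty$ we have $f_k\to\Gamma$ on $(0,1]$, and so $c_\infty\to\varepsilon+(1-\varepsilon)/\Gamma$. Fix $c$ strictly between this value and $1$, and take $k$ sufficiently negative. By (12) the synchronous state is stable for every $N$. By (I), however, all cluster states with sizes at most $(c-c_\infty)N/C$ are unstable. Full synchrony then outlasts the small clusters, in contrast to the order found for $U_b$ in [2].

In summary, for a fixed convex rise function with slope ratio $\Gamma$ and $N\to\infty$, the infimum of the reset strength needed to destabilize all cluster states is $1/[\varepsilon+(1-\varepsilon)\Gamma]$. For states with a cluster containing a fixed fraction of the network it is $1/\Gamma$. One family of conductance-based neurons approaches both values.

We have proved global convergence to the asynchronous state only for the members of this family near $U_b$, where the sharp threshold is already strictly below that of $U_b$. For large $k$ our arguments do not exclude orbits whose avalanches split and merge forever. Whether global desynchronization can also be achieved arbitrarily close to the bound (2) remains open.

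---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] C. Kirst, T. Geisel and M. Timme, Phys. Rev. Lett. **102**, 068101 (2009); arXiv:0810.2749.

[3] C. Kirst and M. Timme, SIAM J. Appl. Math. **70**, 2119 (2010); arXiv:0812.1786.

[4] Y. Kuramoto, Physica D **50**, 15 (1991); L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993). The function $G$ in (8) is, up to normalization, the phase variable of the latter work.

[5] W. Gerstner, J. L. van Hemmen and J. D. Cowan, Neural Comput. **8**, 1653 (1996); M. Timme, F. Wolf and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[6] A. Dvoretzky and Th. Motzkin, Duke Math. J. **14**, 305 (1947).

[7] M. Calamai, A. Politi and A. Torcini, Phys. Rev. E **80**, 036209 (2009), arXiv:0903.1867; S. Olmi, A. Politi and A. Torcini, J. Math. Neurosci. **2**, 12 (2012), arXiv:1201.6594.
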